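\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\algo}{\textsc{SparseUCB}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\overline{X}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\Reg}{Reg}

\title{Sparse Stochastic Bandits by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a sparse stochastic bandit, the learner knows that exactly $s$ of the $d$ arms have a positive mean. Kwon, Perchet and Vernade showed that only these $s$ arms contribute to the logarithmic term in the regret of their algorithm \algo. We give a short proof of this theorem, for the same algorithm and with better constants. It consists of a deterministic count of the pulls and one probabilistic lemma that involves neither the algorithm, nor the gaps, nor the horizon. We also obtain their lower bound as a weighted sum of change-of-measure inequalities.
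\end{abstract}

\section{Introduction}

In the stochastic multi-armed bandit problem, a learner repeatedly pulls one of $d$ arms with unknown means $\mu_1\geq\dots\geq\mu_d$. Each pull of arm $i$ costs $\Delta_i=\mu_1-\mu_i$ in expectation, and the total cost after $T$ rounds is the expected regret. The UCB algorithm \cite{ACF} keeps it of order $\sum_{i:\Delta_i>0}\log(T)/\Delta_i$, which cannot be improved in general \cite{LR}. Every suboptimal arm thus contributes a logarithmic term.

Kwon, Perchet and Vernade \cite{KPV} showed that most of these terms disappear if the learner knows the number $s$ of positive means. Their main theorem states that the anytime algorithm \algo\ satisfies
\begin{equation}\label{eq:KPV}
\E[\Reg(T)]\leq 16\log(T)\sum_{i\leq s:\,\Delta_i>0}\Big(\frac1{\Delta_i}+\frac{\Delta_i}{\mu_i^2}\Big)+C,
\end{equation}
where $C$ is explicit and independent of $T$. They also gave a lower bound, which has the same order when the problem is sparse enough.

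Their proof of \eqref{eq:KPV} is the only one we know. It splits the pulls into five families of events and bounds each family in its own probabilistic lemma, with the help of a sixth lemma listing properties of the algorithm. Three of the five estimates cut a tail sum at a threshold that depends on the means. Later work on general structured bandits \cite{CMP,DSK} aims at the exact asymptotic constant, and \cite{DSK} covers sparse means. That work concerns other algorithms and parametric rewards, and goes through optimization problems that are solved online.

\subsection{Contributions}

We prove \eqref{eq:KPV} by counting pulls along a fixed realization of the rewards. The idea is to measure the error of the arm being pulled against a single radius in all phases of the algorithm: $2\sqrt{\log(n)/n}$ after $n$ samples. Since this radius does not depend on time, each sample size at which it fails is responsible for at most one pull of that arm. Since it does not depend on the means, the expected number of failures is bounded by a universal constant. No tail sum has to be cut.

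The resulting bound (Theorem~\ref{thm:upper}) improves on the explicit bound of \cite{KPV} term by term, once a misprint there is corrected. Asymptotically, it also lowers the constant $16$ to $4$.

The argument fills a gap as well. The proofs of Lemmas~3 and~4 of \cite{KPV} apply a Chernoff bound for a fixed number of samples to a random number of samples, and obtain a probability $t^{-2}$. A union bound gives only $t^{-1}$, which would bring back a term of order $d\log T$. The maximal inequality in our Lemma~\ref{lem:proba} supplies this missing step.

For the lower bound (Theorem~\ref{thm:lower}), explicit multipliers replace the variational formulation and the solution of a linear program.

Several ingredients are borrowed. The pigeonhole arguments on the two sets maintained by the algorithm, the indexing of pulls by sample size, and the alternative models in the lower bound are all in \cite{KPV}. The comparison of indices is that of \cite{ACF}. Confidence intervals of two different widths are also used in \cite{DSK}. Peeling over geometric blocks is classical: see \cite{Gar,HRMS}, and \cite[Section~2.4.1]{BC} for its use with UCB.

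\section{The Sparse Bandit Problem}

Let $1\leq s<d$ and label the arms, unknown to the learner, so that
\[
\mu_1\geq\dots\geq\mu_s>0\geq\mu_{s+1}\geq\dots\geq\mu_d .
\]
The arms in $[s]=\{1,\dots,s\}$ are \emph{good} and the others are \emph{bad}. We draw all rewards in advance: the $n$-th pull of arm $i$ pays $Y_{i,n}$. These variables are independent, and those of arm $i$ have a common law with mean $\mu_i$. Let $\X_i(n)$ be the average of $Y_{i,1},\dots,Y_{i,n}$, let $I(t)$ be the arm pulled at time $t$, and let $N_i(t)$ be the number of pulls of arm $i$ strictly before $t$. Then
\[
\E[\Reg(T)]=\E\sum_{t=1}^T\Delta_{I(t)}=\sum_{i=1}^d\Delta_i\,\E[N_i(T+1)].
\]

\begin{assumption}\label{ass}
For all $i\in[d]$ and $\lambda\in\mathbb R$, $\ \E\,e^{\lambda(Y_{i,1}-\mu_i)}\leq e^{\lambda^2/2}$.
\end{assumption}

This gives the Chernoff bounds
\begin{equation}\label{eq:chernoff}
\PP\big[\pm(\X_i(n)-\mu_i)\geq a\big]\leq e^{-na^2/2},\qquad n\geq1,\ a\geq0,
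\end{equation}
on which the analysis in \cite{KPV} rests. Conversely, \eqref{eq:chernoff} implies Assumption~\ref{ass}, so we assume no more than that analysis does. Appendix~\ref{app:subg} proves this converse. It also shows that the weaker tail condition from which \cite{KPV} claims to deduce \eqref{eq:chernoff} is not sufficient for \eqref{eq:KPV}.

Throughout, we write
\[
G=\{i\in[s]:\Delta_i>0\},\qquad
\Gamma=\sum_{i\in G}\max\Big\{\frac1{\Delta_i},\frac{\Delta_i}{\mu_i^2}\Big\},\qquad
D=\sum_{i=1}^d\Delta_i .
\]

\section{Lower Bound}

In this section, which is independent of the next, rewards are Gaussian with variance $1/4$. The vector of means lies in the set $\mathcal S(d,s)$ of vectors in $\mathbb R_+^d$ with exactly $s$ positive entries. An algorithm is \emph{uniformly efficient} if its expected regret is $o(T^\alpha)$ for every $\alpha>0$ on every such problem. Set
\[
w_i=\frac{\Delta_i}{\mu_i^2}\quad(i\in[s]),\qquad
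\rho_i=\frac{\mu_i^2}{\Delta_i^2}\quad(i\in G),\qquad
W=\frac{d-s}{\mu_1}.
\]

\begin{theorem}[{\cite[Theorem~1]{KPV}}]\label{thm:lower}
Fix $\mu\in\mathcal S(d,s)$ and a uniformly efficient algorithm, and let $L=\liminf_{T\to\infty}\E[\Reg(T)]/\log T$.
\begin{itemize}
\item If $\sum_{i\in G}w_i\leq W$, then $2L\geq\Gamma$.
\item Otherwise, let $k\leq s$ be the largest index with $\sum_{i=k}^sw_i>W$. Then
\[
2L\geq\sum_{i\in G,\ i\leq k}\frac1{\Delta_i}+\rho_k\sum_{i=k+1}^sw_i+W(1-\rho_k).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Write $n_a=\E_\mu[N_a(T+1)]$ and, for another $\mu'\in\mathcal S(d,s)$, $n'_a=\E_{\mu'}[N_a(T+1)]$. The standard change-of-measure inequality \cite[(6) and (11)]{GMS} states that, for every arm $b$,
\[
\sum_{a=1}^d2(\mu_a-\mu'_a)^2n_a\geq\Big(1-\frac{n_b}{T}\Big)\log\frac{T}{T-n'_b}-\log2 .
\]
If $b$ is suboptimal for $\mu$ and is the only optimal arm for $\mu'$, uniform efficiency makes the right-hand side at least $(1-o(1))\log T$.

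For $i\in G$ and $j>s$, put $u_i=2\mu_i^2n_i/\log T$ and $v_j=2\mu_1^2n_j/\log T$. Form $\mu'$ either by raising $\mu_i$ to $\mu_1+\gamma$, or by lowering $\mu_i$ to $0$ and raising $\mu_j$ to $\mu_1+\gamma$. Letting $T\to\infty$ and then $\gamma\downarrow0$ gives, respectively,
\[
\liminf u_i\geq\rho_i,\qquad\liminf(u_i+v_j)\geq1 .
\]
The second inequality still holds with $v_j$ replaced by the average $v$ of $v_{s+1},\dots,v_d$. For any weights $\theta_i\in[0,w_i]$ with $\sum_{i\in G}\theta_i\leq W$,
\[
\frac{2\,\E[\Reg(T)]}{\log T}=\sum_{i\in G}w_iu_i+Wv\geq\sum_{i\in G}\big((w_i-\theta_i)u_i+\theta_i(u_i+v)\big).
\]
Hence $2L\geq\sum_{i\in G}\big((w_i-\theta_i)\rho_i+\theta_i\big)$, where $w_i\rho_i=1/\Delta_i$. In the first case, take $\theta_i=w_i$ if $\rho_i<1$ and $\theta_i=0$ otherwise. In the second, take $\theta_i=0$ for $i<k$, $\theta_i=w_i$ for $i>k$, and $\theta_k=W-\sum_{i=k+1}^sw_i$. The choice of $k$ ensures $0\leq\theta_k<w_k$, and in particular $k\in G$.
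\end{proof}

\section{Sparse UCB}

\subsection{The algorithm and its guarantee}

We recall the algorithm of \cite{KPV}, without modification. Let
\[
r(n,t)=2\sqrt{\frac{\log t}{n}} .
\]
The first phase is a round-robin, which pulls the $d$ arms once each. For $t>d$, define
\begin{align*}
\J(t)&=\{i\in[d]:\X_i(N_i(t))\geq r(N_i(t),N_i(t))\},\\
\K(t)&=\{i\in[d]:\X_i(N_i(t))\geq r(N_i(t),t)\}.
\end{align*}
Since $1\leq N_i(t)<t$, we have $\K(t)\subset\J(t)$. A phase that begins at time $t>d$ is of one of three kinds.
\begin{description}
\item[Round-robin.] If $|\J(t)|<s$, pull the $d$ arms once each.
\item[Force-log.] If $|\K(t)|<s\leq|\J(t)|$, pull one arm of $\J(t)\setminus\K(t)$.
\item[UCB.] If $|\K(t)|\geq s$, pull one arm of $\K(t)$ with the largest index $\X_i(N_i(t))+r(N_i(t),t)$.
\end{description}
The choices left open may be made in any way.

\begin{theorem}\label{thm:upper}
Let $\kappa=16/\mu_s^2$ and let $m$ be the least positive integer with $m\geq2\kappa\log\kappa$. Under Assumption~\ref{ass}, \algo\ satisfies, for all $T\geq1$,
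\[
\E[\Reg(T)]\leq16\,\Gamma\log T+\Big(m+\frac{7s}{3}\Big)D+\frac73\sum_{i\leq s}\Delta_i+\frac{\pi^2}{6}\sum_{i>s}\Delta_i+\frac32(d-s+1)\Delta_s .
\]
Moreover, $\limsup_{T\to\infty}\E[\Reg(T)]/\log T\leq4\,\Gamma$.
\end{theorem}

\subsection{Proof of the regret bound}

We count two kinds of deviations. Both are defined from the rewards alone.
\begin{itemize}
\item A sample size $n\geq1$ is an \emph{outlier} for arm $i$ if $\X_i(n)\geq\mu_i+r(n,n)$, or if $i$ is good and $\X_i(n)\leq\mu_i-r(n,n)$. Let $O_i$ be the number of outliers for arm $i$.
\item A time $t>d$ is \emph{misleading} if, for some $1\leq n<t$, either $\X_1(n)\leq\mu_1-r(n,t)$, or $\X_j(n)\geq\mu_j+r(n,t)$ for some bad arm $j$. Let $M$ be the number of misleading times.
\end{itemize}
A pull of arm $i$ at time $t$ is said to \emph{use} the sample size $N_i(t)$. Two pulls of the same arm never use the same sample size.

\begin{lemma}\label{lem:path}
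The following hold for every realization of the rewards.
\begin{enumerate}
\item[(a)] There are at most $m+\sum_{j\leq s}O_j$ round-robin phases.
\item[(b)] Suppose that arm $i$ is pulled at time $t$ outside the round-robin phases, and that $n=N_i(t)$ is not an outlier for $i$. Then $i$ is good. If moreover $t$ is not misleading, then
\begin{equation}\label{eq:key}
\min\{\mu_i,\Delta_i\}<r(n,n)+r(n,t).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $n\geq m$, the inequality $\log x\leq x/2$ at $x=n/\kappa$ gives $\kappa\log n\leq\kappa\log\kappa+n/2\leq n$, that is, $2r(n,n)\leq\mu_s$. Consider a round-robin that begins at time $t$, after the $m$-th one. Since $|\J(t)|<s$, some good arm $j$ lies outside $\J(t)$. It has $n\geq m$ samples, so
\[
\X_j(n)<r(n,n)\leq\mu_j-r(n,n).
\]
The pull of $j$ in this phase therefore uses an outlier, and no outlier is used twice.

(b) The pulled arm lies in $\J(t)$, so $r(n,n)\leq\X_i(n)<\mu_i+r(n,n)$, and $\mu_i>0$. In a force-log phase,
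\[
\mu_i-r(n,n)<\X_i(n)<r(n,t).
\]
In a UCB phase at a time that is not misleading, $\K(t)$ contains at least $s$ arms and no bad one. It thus contains arm $1$, whose index exceeds $\mu_1$. Hence
\[
\mu_1<\X_i(n)+r(n,t)<\mu_i+r(n,n)+r(n,t).
\]
Both cases give \eqref{eq:key}.
\end{proof}

\begin{lemma}\label{lem:proba}
We have $\E O_i\leq\pi^2/6$ for bad arms, $\E O_i\leq7/3$ for good arms, and $\E M\leq\frac32(d-s+1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:chernoff}, a deviation of $r(n,n)$ in a given direction has probability at most $n^{-2}$. So $\E O_i$ is at most $\sum_{n\geq1}n^{-2}=\pi^2/6$ for a bad arm, and at most $1+2\sum_{n\geq2}n^{-2}<7/3$ for a good arm.

Let $S_n$ be one of the $d-s+1$ random walks $n(\mu_1-\X_1(n))$ and $n(\X_j(n)-\mu_j)$, $j>s$. Fix integers $t\geq3$ and $k\geq0$, and put $\lambda=\frac43\,2^{-k}\sqrt{\log t}$. If $4^k\leq n<4^{k+1}$ and $S_n\geq n\,r(n,t)$, then, with $z=2^{-k}\sqrt n\in[1,2]$,
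\[
\lambda S_n-\frac{n\lambda^2}{2}\geq\frac89\,z(3-z)\log t\geq\frac{16}{9}\log t .
\]
By Assumption~\ref{ass}, $\exp(\lambda S_n-n\lambda^2/2)$ is a nonnegative supermartingale starting at $1$. Such a process ever reaches a level $c$ with probability at most $1/c$ (Ville's inequality). The block $[4^k,4^{k+1})$ therefore contains such an $n$ with probability at most $t^{-16/9}$. Only blocks with $4^k<t$ matter at time $t$, and $t>d\geq2$. Comparing sums with integrals,
\[
\frac{\E M}{d-s+1}\leq\sum_{k\geq0}\ \sum_{t>\max\{2,4^k\}}t^{-16/9}\leq\frac97\Big(2^{-7/9}+\frac1{4^{7/9}-1}\Big)<\frac32 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each round-robin costs $D$. Among the other pulls, those that use an outlier cost at most $\sum_i\Delta_iO_i$. By Lemma~\ref{lem:path}(b), the rest are pulls of good arms, so those made at misleading times cost at most $\Delta_sM$. Any remaining pull of an arm $i\in G$ up to time $T$ satisfies \eqref{eq:key}, whose right-hand side is at most $2r(n,T)$. It therefore uses a sample size
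\[
1\leq n<\ell_i:=\frac{16\log T}{\min\{\mu_i,\Delta_i\}^2},
\]
and there are at most $\ell_i$ such pulls. Since $\sum_{i\in G}\Delta_i\ell_i=16\,\Gamma\log T$, Lemma~\ref{lem:path}(a) gives
\begin{equation}\label{eq:path}
\sum_{t=1}^T\Delta_{I(t)}\leq16\,\Gamma\log T+\Big(m+\sum_{j\leq s}O_j\Big)D+\sum_{i=1}^d\Delta_iO_i+\Delta_sM .
\end{equation}
Taking expectations with Lemma~\ref{lem:proba} proves the first claim. For the second, substitute $n<\ell_i$ back into \eqref{eq:key}:
\[
n\min\{\mu_i,\Delta_i\}^2<4\big(\sqrt{\log\ell_i}+\sqrt{\log T}\big)^2=(4+o(1))\log T .
\]
The $o(1)$ is deterministic, so $4+o(1)$ can replace $16$ in \eqref{eq:path}.
\end{proof}

\section{Constants and optimality}

\subsection{Comparison with the original bound}\label{sec:compare}

Let $g(x)=x/2+2x\log x$. The detailed form of \eqref{eq:KPV}, Theorem~4 of \cite{KPV}, has
\[
C=\Big(1+3s+\sum_{j\leq s}g\big(16/\mu_j^2\big)\Big)D+\sum_{i\in G}\Delta_i\Big(3+\frac8{\mu_i^2}+\frac8{\Delta_i^2}\Big)+\frac{\pi^2}6\sum_{i>s}\Delta_i+\frac{\pi^2}{6}\,d\,\Delta_s .
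\]
Here we have restored, in the sum over $j$, a factor $8$ that appears in Lemma~1 of \cite{KPV} but was dropped from their theorem. The statement is false without it (Appendix~\ref{app:eight}).

Since $\min g=-2e^{-5/4}>-2/3$, the function $g+2/3$ is positive, and $m-1\leq g(\kappa)+2/3$. Therefore
\[
m+\frac{7s}3\leq1+3s+\sum_{j\leq s}g\big(16/\mu_j^2\big).
\]
The other terms compare at sight. Theorem~\ref{thm:upper} thus implies \eqref{eq:KPV} with this $C$, for all means and all horizons. When the good means are small and of the same order, it also saves a factor of order $s$ in the cost of the round-robin phases.

\subsection{Strong sparsity}

Take the Gaussian model of Theorem~\ref{thm:lower} with $\sum_{i\in G}w_i\leq W$. Every uniformly efficient algorithm then has expected regret at least $(\Gamma/2-o(1))\log T$. Doubled rewards have variance $1$ and still satisfy Assumption~\ref{ass}. Doubling halves $\Gamma$ and doubles the regret. By Theorem~\ref{thm:upper}, \algo\ run on the doubled rewards therefore has expected regret at most $(\Gamma+o(1))\log T$ in the original units, within a factor $2$ of the lower bound.

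\section{Conclusions and Open Questions}

The guarantee for \algo\ follows from the pathwise inequality \eqref{eq:path}, in which randomness enters only through the counts $O_i$ and $M$. The same bound, with another additive constant, thus holds for any reward laws under which these counts are integrable. We leave open whether smaller radii remove the remaining factor $2$ under strong sparsity. The case of unknown $s$, raised in \cite{KPV}, is not addressed here: both parts of Lemma~\ref{lem:path} rely on the value of $s$.

\begin{thebibliography}{9}
\bibitem{ACF} P.~Auer, N.~Cesa-Bianchi and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47:235--256, 2002.
\bibitem{BC} S.~Bubeck and N.~Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. \emph{Foundations and Trends in Machine Learning}, 5(1):1--122, 2012.
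\bibitem{CMP} R.~Combes, S.~Magureanu and A.~Proutiere. Minimal exploration in structured stochastic bandits. \emph{NIPS}, 2017. arXiv:1711.00400.
\bibitem{DSK} R.~Degenne, H.~Shao and W.~M.~Koolen. Structure adaptive algorithms for stochastic bandits. \emph{ICML}, 2020. arXiv:2007.00969.
\bibitem{Gar} A.~Garivier. Informational confidence bounds for self-normalized averages and applications. \emph{IEEE Information Theory Workshop}, 2013. arXiv:1309.3376.
\bibitem{GMS} A.~Garivier, P.~M\'enard and G.~Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. \emph{Mathematics of Operations Research}, 44(2), 2019. arXiv:1602.07182.
\bibitem{HRMS} S.~R.~Howard, A.~Ramdas, J.~McAuliffe and J.~Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Annals of Statistics}, 49(2), 2021. arXiv:1810.08240.
\bibitem{KPV} J.~Kwon, V.~Perchet and C.~Vernade. Sparse stochastic bandits. \emph{COLT}, 2017. Statement numbers refer to arXiv:1706.01383.
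\bibitem{LR} T.~L.~Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6(1):4--22, 1985.
\end{thebibliography}

\appendix

\section{The Sub-Gaussian Assumption}\label{app:subg}

The two appendices justify our reading of the statement in \cite{KPV}. The proofs of Theorems~\ref{thm:lower} and~\ref{thm:upper} do not use them.

\paragraph{The bounds \eqref{eq:chernoff} imply Assumption~\ref{ass}.}
Let $S_n=\pm n(\X_i(n)-\mu_i)$ and $\lambda>0$. Then
\[
\big(\E e^{\lambda S_1}\big)^n=\E e^{\lambda S_n}\leq1+\int_0^\infty\lambda e^{\lambda u-u^2/(2n)}\,du\leq1+\lambda\sqrt{2\pi n}\,e^{n\lambda^2/2}.
\]
Take $n$-th roots and let $n\to\infty$.

\paragraph{A tail bound on single rewards is not enough.}
In \cite{KPV}, the Chernoff bound is presented as a consequence of $\PP[|Y_{i,1}-\mu_i|>a]\leq2e^{-a^2/2}$. Under this condition alone, \eqref{eq:KPV} can fail.

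Let $\xi$ be symmetric with $\PP[|\xi|>a]=\min\{1,2e^{-a^2/2}\}$. Its variance is $\sigma^2=2+2\log2>3$, and its Cram\'er rate function is equivalent to $y^2/(2\sigma^2)$ as $y\to0$. By Cram\'er's theorem, we can fix $y\in(0,1/2]$ such that, for all large $n$, the average of $n$ independent copies of $\xi$ lies in $(-2y,-y)$ with probability at least $e^{-ny^2/6}$.

Take $d=3$ and $s=2$, with rewards distributed as $2+y/10+\xi$, $2$ and $-1$. Arm $2$ always belongs to $\J(t)$ and arm $3$ never does. Let $T=\lfloor e^{ny^2/5}\rfloor$, so that $r(n,t)<0.9y$ for $t\leq T$. Suppose that $\X_1(n)-\mu_1\in(-2y,-y)$. Whenever a phase begins at a time $t\leq T$ with $N_1(t)=n$, arm $1$ belongs to $\K(t)$ and has index below $2$. That phase is then a force-log or UCB phase, and it pulls arm $2$. So arm $1$ is pulled at most $n$ times up to time $T$. It follows that
\[
\E[\Reg(T)]\geq\frac y{10}\,(T-n)\,e^{-ny^2/6},
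\]
which is of order $T^{1/6}$ as $n\to\infty$.

\section{The Missing Factor in the Additive Constant}\label{app:eight}

Take $d=2$ and $s=1$, with constant rewards $1/100$ and $-1$. Arm $2$ never belongs to $\J(t)$. Neither does arm $1$ while its sample size $n$ lies in $[2,\,5\cdot10^5]$: the inequality $n<4\cdot10^4\log n$ holds at both endpoints, and hence throughout by concavity. Counting the initial phase, there are at least $5\cdot10^5$ round-robins, so the regret is at least $5\cdot10^5\Delta_2$ for large $T$. Without the factor $8$ restored in Section~\ref{sec:compare}, the bound would be
\[
\Big(4+10^4\big(1+4\log(160000)\big)+\frac{\pi^2}6\Big)\Delta_2<4.9\cdot10^5\,\Delta_2 .
\]

\end{document}
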